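# Low-Rank Reinforcement Learning at Long Horizons: A Phase Transition in the Ratio of State to Action Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a Lipschitz, low-rank optimal $Q$-function from a generative model, with state dimension $d_1$ and action dimension $d_2\le d_1$. Shah, Song, Xu and Yang showed that low rank reduces this cost from $\tilde O(\epsilon^{-(d_1+d_2+2)})$ to $\tilde O(\epsilon^{-(d_1+2)})$ when the discount factor $\gamma$ is small, and left general $\gamma$ open. We show that the answer is governed by the ratio $d_1/d_2$, with a transition at $H\ln H+O(H)$, where $H=1/(1-\gamma)$.

Above the transition, a new algorithm attains the low-rank rate for every $\gamma<1$, with no assumption on the dynamics. Below it, every algorithm needs $\Omega(\epsilon^{-(d_1+d_2+2-8d_2/(d_1+8))})$ samples, so in high dimension almost all of the gain disappears. The lower bound holds with exact low rank, known rewards, and known, perfectly conditioned anchors.

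## 1 Introduction

Learning a Lipschitz optimal action-value function $Q^*$ on $[0,1]^{d_1}\times[0,1]^{d_2}$ to uniform accuracy $\epsilon$ takes about $\epsilon^{-(d_1+d_2+2)}$ samples. Shah, Song, Xu and Yang [1] observed that when $Q^*$ has low rank, a few of its rows and columns determine the rest. By alternating Bellman backups with matrix estimation, they removed the smaller dimension from the exponent.

Their matrix estimation step amplifies errors, and the discount factor has to cancel this amplification. The guarantee therefore needs $\gamma$ to be below a constant that depends on the rank and conditioning of $Q^*$. Their experiments nevertheless succeed at $\gamma=0.9$, and they pose the extension to all $\gamma$ as an open problem. Later work reached long horizons by assuming more than low rank of $Q^*$ [2, 3]. This leaves the original question:

> *At a given horizon, when does low rank of $Q^*$ alone remove the action dimension from the sample complexity?*

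### 1.1 Our Contribution

We answer this question up to a lower-order term in the location of the boundary. Write $H=1/(1-\gamma)$.

**An Algorithm for Every Discount Factor.** For any integer $h$ with $\gamma+\gamma^h<1$, we learn $Q^*$ from $\tilde O(\epsilon^{-(\max\{d_1,hd_2\}+2)})$ samples (Theorem 1). This is the rate of [1] as soon as $d_1\ge hd_2$. The condition involves neither the rank nor the conditioning. To our knowledge, this is the first improvement on the generic rate for $\gamma$ near $1$ under the assumptions of [1] alone.

**A Lower Bound in Every Dimension.** Let $m=\lceil d_1/d_2\rceil$. If $\gamma^2+\gamma^{m+4}>1$, every algorithm misses the low-rank rate by a power of $1/\epsilon$ (Theorem 2). This happens even for $d_1=d_2=1$. As $d_1$ grows, the loss approaches the whole action dimension.

**The Transition.** The two conditions meet at $d_1/d_2=H\ln H+O(H)$ (Corollary 3). Table 1 gives explicit values.

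**Table 1.** When the exponent $d_1+2$ is attainable on every low-rank class, for $d_2\le d_1$.

| Discount factor | Not attainable | Attainable |
|---|---|---|
| $0.9$ | $d_1/d_2\le 11$ | $d_1/d_2\ge 22$ |
| $0.99$ | $d_1/d_2\le 385$ | $d_1/d_2\ge 459$ |
| $1-1/H$ | $d_1/d_2\le (H-1)(\ln H-1)-5$ | $d_1/d_2\ge H\ln H+1$ |

### 1.2 Related Work

**Low-Rank Value Functions.** We use the model, anchors and factorization of [1]. Sam, Chen and Yu [2] handle long horizons under one of three further assumptions: a suboptimality gap, low-rank values for all near-optimal policies, or low-rank rewards and transitions. Stojanovic, Jedra and Proutiere [3] assume that every deterministic policy has a low-rank value matrix.

The closest lower bound is also in [2]. It is a two-state, two-action example in which errors double at each step and the learner is forbidden to query one pair. Our learner may query anywhere, and our bound concerns the exponent of $1/\epsilon$ at a fixed horizon.

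**Lookahead.** Our deep backup combines sparse sampling [4] with the recentering used in variance-reduced value iteration [5]. Lookahead is known to restore contraction under linear function approximation [6]. Here we run it at only a constant number of states and use low rank to share the result with all the others.

**Hardness under Realizability.** Weisz, Amortila and Szepesvári [7] hide a rewarding action inside a linearly realizable $Q^*$. Du, Kakade, Wang and Yang [8] exploit low-dimensional approximations of the identity matrix. Our construction draws on both ideas, on the classical combination lock, and on Reed–Solomon fingerprints [10].

### 1.3 Organization

Section 2 gives the model, Section 3 the algorithm, and Section 4 the main results. Section 5 constructs the hard instances, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Markov Decision Process and Low-Rank $Q$-function

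### 2.1 The Model

We consider discounted MDPs $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\mathcal S=[0,1]^{d_1}$ and $\mathcal A=[0,1]^{d_2}$. The function $Q^*$ is the unique bounded solution of $Q^*=R+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$. A *sample* is a query at an adaptively chosen pair $(s,a)$. It returns $R(s,a)$ and an independent draw from $P(\cdot\mid s,a)$.

**Regularity.** Following [1], a *low-rank class* $\mathcal M$ with parameters $(R_{\max},L,r,\sigma)$ consists of the MDPs such that:

1. $|R|\le R_{\max}$, so that $|Q^*|\le V_{\max}:=HR_{\max}$.
2. $|Q^*(s,a)-Q^*(s',a')|\le L(\|s-s'\|_2+\|a-a'\|_2)$.
3. $Q^*$ has rank $r$. The learner is given $r$ anchor states $\mathcal S^\sharp$ and $r$ anchor actions $\mathcal A^\sharp$ for which the smallest singular value of $Q^*(\mathcal S^\sharp,\mathcal A^\sharp)$ is at least $\sigma$.

Let $N_{\mathcal M}(\epsilon)$ be the least sample budget with which some algorithm achieves $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $2/3$ on every member of $\mathcal M$. Hidden constants may depend on $\gamma,d_1,d_2$ and the class, but not on $\epsilon$.

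### 2.2 Factorization through the Anchors

The anchor rows span all rows of $Q^*$. Hence $Q^*(s,a)=\langle\phi(s),\psi(a)\rangle$, where $\psi(a)=Q^*(\mathcal S^\sharp,a)\in\mathbb R^r$ and $\phi(s)\in\mathbb R^r$ is unique. By the singular value bound, every $v\in\mathbb R^r$ satisfies

$$\|v\|_1\le \frac r\sigma\max_{a\in\mathcal A^\sharp}|\langle v,\psi(a)\rangle|. \tag{1}$$

In particular, $\|\phi(s)\|_1\le\Lambda:=rV_{\max}/\sigma$ and $\|\phi(s)-\phi(s')\|_1\le (rL/\sigma)\|s-s'\|_2$.

## 3 Algorithm for Reinforcement Learning with Shared Lookahead

### 3.1 Description of One Round

Matrix estimation is used only to propose actions. The proposals are then evaluated directly, so the amplified error never enters the value estimate.

Fix $h$ with $\gamma+\gamma^h<1$ and a failure probability $\delta$. Set

$$\iota=\frac{1-\gamma-\gamma^h}{10h+24},\qquad C_1=\frac{2r(\Lambda+1)}\sigma,\qquad C_2=\Lambda+C_1V_{\max}+2 .$$

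Fix an $(\iota\sigma/(rL))$-net $\mathcal S^\circ$ of $\mathcal S$, whose points we call *reference states*. Its size does not depend on $\epsilon$. Each round starts from a function $V$ and a number $\Delta\le 2V_{\max}$ with

$$V^*-\Delta\le V\le V^*. \tag{2}$$

**Step 1. Discretization.** Put $\beta=\iota\Delta$. Take $(\beta/L)$-nets $\mathcal S'\supseteq\mathcal S^\circ$ and $\mathcal A'\supseteq\mathcal A^\sharp$, of sizes $O(\Delta^{-d_1})$ and $O(\Delta^{-d_2})$.

**Step 2. Exploration.** Let $N_2=\lceil C\log(1/(\epsilon\delta))\rceil$ for a large constant $C$, and let $N_1=\lceil N_2/\beta^2\rceil$. Define backups recursively, using fresh draws $s_i\sim P(\cdot\mid s,a)$ in every sum:

$$B_1(s,a)=R(s,a)+\frac\gamma{N_1}\sum_{i=1}^{N_1}V(s_i),$$

$$B_{j+1}(s,a)=B_1(s,a)+\frac\gamma{N_2}\sum_{i=1}^{N_2}\Big(\max_{a'\in\mathcal A'}B_j(s_i,a')-V(s_i)\Big)_+ .$$

Compute $B_1$ on $\mathcal S^\sharp\times\mathcal A'$ and on $\mathcal S'\times\mathcal A^\sharp$. Compute $B_h$ on $\mathcal S^\circ\times\mathcal A'$.

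**Step 3. Matrix Estimation.** Put $\hat\psi(a)=B_1(\mathcal S^\sharp,a)$. For $s\in\mathcal S'$, let $\hat\phi(s)$ be any $v$ with $\|v\|_1\le\Lambda$ such that

$$|\langle v,\hat\psi(a)\rangle-B_1(s,a)|\le(\Lambda+1)\Delta\quad\text{for all }a\in\mathcal A^\sharp .$$

If there is none, put $\hat\phi(s)=0$.

**Step 4. Shortlisting.** For $s\in\mathcal S'$, let $s^\circ$ be a nearest reference state. Take a $(\beta/(3V_{\max}))$-net, in $\ell_1$, of the ball of radius $2C_1\Delta$ around $\hat\phi(s)-\hat\phi(s^\circ)$. This net has constant size. For each $v$ in it, choose

$$a_v\in\arg\max_{a\in\mathcal A'}\big\{B_h(s^\circ,a)+\langle v,\hat\psi(a)\rangle\big\}.$$

Using fresh samples, compute $\bar V(s)=\max_vB_1(s,a_v)$.

**Step 5. Generalization.** Extend $\bar V-3\beta$ to $\mathcal S$ by nearest neighbors. This is the next $V$.

### 3.2 Pseudo-Code

> **Algorithm 1.**
> 1. Set $V\equiv-V_{\max}$ and $\Delta=2V_{\max}$.
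> 2. Run Steps 1–5.
> 3. If $C_2\Delta\le\epsilon$, return the nearest-neighbor extension of $\langle\hat\phi(s),\hat\psi(a)\rangle$.
> 4. Otherwise replace $\Delta$ by $\frac12(1+\gamma+\gamma^h)\Delta$ and go to line 2.

## 4 Main Results: Sample Complexity, Lower Bound & Phase Transition

**Theorem 1.** *Let $\gamma\in(0,1)$, and let $h\ge1$ be an integer with $\gamma+\gamma^h<1$. On every low-rank class, and for all $\epsilon,\delta\in(0,1/2)$, Algorithm 1 returns $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. The number of samples it uses is*

$$O\Big(\epsilon^{-(\max\{d_1,\,hd_2\}+2)}\log^{h}\frac1{\epsilon\delta}\Big).$$

For $d_1\ge hd_2$ the exponent is $d_1+2$, which is already necessary with finitely many actions [9].

**Theorem 2.** *Let $1\le d_2\le d_1$ and $m=\lceil d_1/d_2\rceil$. Suppose that*

$$\kappa^*:=1-\frac{1-\gamma^2}{\gamma^{m+4}}>0 .$$

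*Then there is a low-rank class $\mathcal M$ with $r=2m+9$ and $\sigma=1$ such that $N_{\mathcal M}(\epsilon)=\Omega(\epsilon^{-\alpha})$ for every*

$$\alpha<d_1+2+d_2\cdot\frac{\kappa^*d_1}{\kappa^*d_1+2}.$$

*This remains true if the learner is given the reward function.*

The experiments in [1] use $\gamma=0.9$, $d_2=1$ and $d_1\in\{2,4\}$. The low-rank exponents would be $4$ and $6$, whereas Theorem 2 gives worst-case exponents of at least $4.39$ and $6.52$.

**Corollary 3.** *Let $1\le d_2\le d_1$.*

1. *If $d_1/d_2\ge H\ln H+1$, every low-rank class has $N_{\mathcal M}(\epsilon)=\tilde O(\epsilon^{-(d_1+2)})$.*
2. *If $d_1/d_2\le(H-1)(\ln H-1)-5$, some low-rank class has $N_{\mathcal M}(\epsilon)=\Omega(\epsilon^{-(d_1+d_2+2-8d_2/(d_1+8))})$.*

The algorithm also adapts to finite spaces, where no smoothness is assumed.

**Corollary 4.** *Let $\mathcal S$ and $\mathcal A$ be finite, and assume regularity conditions 1 and 3. If $\gamma+2\Lambda\gamma^h<1$, then $\tilde O((|\mathcal S|+|\mathcal A|^h)/\epsilon^2)$ samples suffice.*

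## 5 Hard Instances

We first reduce the lower bound to the design of a finite object, and then build that object.

### 5.1 Consistent Networks: a Sufficient Condition

Let $\Theta$ be a finite set of secrets. A *network* consists of the following finite data. Only the quantities $x,y,o_1,o_2$ depend on $\theta\in\Theta$.

- There are $J$ *blocks*. Each has a set of *moves*, partitioned into nonempty *types*. A move $a$ has a payoff $y(a)\ge0$.
- There is a set of *nodes*. A node $s$ has two *options* $o_1(s),o_2(s)$, which are zero unless specified.
- A node may be attached to one type of one block, and it then has a payoff $x(s)$. Unattached nodes are called *gates*.

The value of a node is

$$\mathsf V(s)=\max\Big\{0,\ o_1(s),\ o_2(s),\ x(s)+\max_{a\text{ in the type of }s}y(a)\Big\},$$

with the last term omitted for gates.

A function of $\theta$ has *weight at most $w$* if it equals $c+\sum_sp_s\mathsf V(s)$, where $c\in\mathbb R$ and $p_s\ge0$ do not depend on $\theta$, and $\sum_sp_s\le w$. A function of weight below $\gamma$ can be produced by a reward and a transition that reveal nothing about $\theta$.

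**Definition 5.** A network is *$\gamma'$-consistent* if the following hold.

1. Every $x(s)$, $y(a)$ and $o_i(s)$ has weight at most $\gamma'$.
2. For every node $s$ and move $a$ in the same block, of any types, $x(s)+y(a)-\omega(s,a)$ has weight at most $\gamma'$. Here $\omega(s,a)$ is some $[0,1]$-valued function that is nonzero for at most one $\theta$.
3. For any two distinct secrets, some $y(a)$ differs by at least $1$.

**Proposition 6.** *Fix $J$ and $C_0$. There is a low-rank class $\mathcal M$ with $r=2J+5$ and $\sigma=1$ that has the following property.*

*Fix $\gamma'<\gamma$. Take a sequence of $\gamma'$-consistent networks with $J$ blocks, with $|x|,|y|,|o_i|\le C_0$, and with $|\Theta|\to\infty$. Take accompanying numbers $u\to0$ and $\rho\in(0,1]$. Designate as fine some gates whose options are at most $C_0\rho$ in absolute value, and call all other nodes coarse. Let $T$ be the number of types. Suppose that*

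$$T^2u,\qquad T\cdot\#\{\text{moves}\}\cdot u^{d_2},\qquad T\cdot\#\{\text{coarse}\}\cdot u^{d_1},\qquad \#\{\text{fine}\}\cdot(\rho u)^{d_1} \tag{3}$$

*all tend to zero. Then $N_{\mathcal M}(u/3)=\Omega(|\Theta|/u^2)$, even with known rewards.*

### 5.2 A Combination Lock Satisfying Definition 5

In a combination lock, the state stores a guessed prefix of the secret and the action guesses the next piece. A state can store about $m$ actions. Only a complete, correct guess has a visible effect.

Definition 5 asks for payoffs that are additive in the state and the action. We must therefore pay for a correct prefix followed by a wrong guess, and for a correct guess after a wrong prefix. Both payments are drawn from the lock itself. The value of a correct prefix grows by a factor of about $1/\gamma$ per level, and a two-step loop can sustain values up to $1/(1-\gamma^2)$. This is the source of the condition in Theorem 2.

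**Parameters.** Fix $\kappa\in(0,\kappa^*)$. Choose $g<\gamma$ with $(1-\kappa)g^{m+4}>1-g^2$. This forces $g^2>1/2$, so we can choose $D$ with

$$\max\Big\{\frac1{(1-\kappa)g^4},\ 2g^m\Big\}<D<\frac{g^m}{1-g^2}. \tag{4}$$

Put $Y=1/((1-\kappa)g^2)$. Let $K,M,b,n$ be fixed positive integers with $0\le M-b\le mb$ and $\kappa n\ge2$; they are chosen in Appendix D. Let $q\to\infty$ through the primes, and put $\eta=(M+2m+2)K/q$.

**Secrets, Claims and Checks.** A secret $\theta=(\theta_1,\dots,\theta_M)$ is a tuple of polynomials of degree less than $K$ over $\mathbb F_q$. Partition $\{1,\dots,M\}$ into groups $G_0,\dots,G_m$, possibly empty, each of size at most $b$, with $|G_m|=b$.

- An *equation* is a pair $(w,f)$ with $w\in\mathbb F_q^M$ and $\deg f<K$. It is true if $w\cdot\theta=f$.
- A *claim* $c$ is a list of equations $(w_i,f_i)$. We write $\mathbf 1_c$ for the indicator that all of them are true.
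- A *check* is a triple $(w,z,v)\in\mathbb F_q^M\times\mathbb F_q\times\mathbb F_q$. It passes if $(w\cdot\theta)(z)=v$.

The check of a claim $c$ at $z\in\mathbb F_q$ is

$$c[z]=\Big(\sum_i z^{(i-1)K}w_i,\ \ z,\ \ \sum_iz^{(i-1)K}f_i(z)\Big).$$

Let $k(c)$ be the fraction of $z$ for which $c[z]$ passes. These $z$ are the roots of $\sum_iz^{(i-1)K}(w_i\cdot\theta-f_i)(z)$, whose summands occupy disjoint ranges of degrees. Every claim below has at most $M+2m+2$ equations. Therefore

$$k(c)=1\ \text{ if $c$ is true},\qquad k(c)\le\eta\ \text{ otherwise}. \tag{5}$$

**Blocks and Moves.** There are $m+2$ blocks.

In the *reader block*, a move is a pair $(e,z)$ of an equation and a point. Its type is the check $e[z]$, and its payoff is $Y\mathbf 1_e$.

In *block $\ell\in\{0,\dots,m\}$*, a move $a$ consists of two arbitrary equations $e,e'$, one equation of the form $\theta_i=f_i$ for each $i\in G_\ell$, and two points $z,z'$. We regard $a$ as the claim formed by its equations. Its type is the pair of checks $(e[z],e'[z'])$. Such a type is *active* if both checks pass. The payoff is

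$$y(a)=\begin{cases}1,&a\text{ true},\\ g(1-\eta)\,k(a)^2,&a\text{ false},\ \ell<m,\\ F(k(a)),&a\text{ false},\ \ell=m,\end{cases}\qquad F(k)=\frac{\mathbb E\big(\mathrm{Bin}(n,k)/n-\kappa\big)_+}{1-\kappa}.$$

A *word of level $\ell\le m$* is a list $t=(e,a_0,\dots,a_{\ell-1})$, where $e$ is an equation and $a_j$ is a move of block $j$. We also regard words as claims. We write $ta$ for $t$ extended by $a$.

**Amplitudes.** Put $x_0=D-1$. Given $x_\ell$, define

$$D_\ell=x_\ell+1-\eta,\qquad \Phi_\ell(k)=\min\{x_\ell,\,g(1-\eta)\}\,k^2\ \ (\ell<m),\qquad \Phi_m=F .$$

Each $\Phi_\ell$ is convex and nondecreasing, with $\Phi_\ell(0)=0$. For $F$ this holds because it is the Bernstein polynomial of such a function. On the grid $\{0,1/q,\dots,\eta\}$, therefore, $\Phi_\ell$ agrees with a function

$$\tilde\Phi_\ell(k)=\sum_{0\le i<\eta q}\lambda_{\ell,i}\,(k-i/q)_+,\qquad\lambda_{\ell,i}\ge0,\qquad\sum_i\lambda_{\ell,i}\le q\,\Phi_\ell(\eta). \tag{6}$$

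The $\lambda_{\ell,i}$ are the increments of the slope. For $\ell<m$, define $x_{\ell+1}$ by

$$gD_{\ell+1}=x_\ell+1-\tilde\Phi_\ell(1). \tag{7}$$

Finally, put $\rho_\ell=q^{-1/2}$ for $\ell<m$, and $\rho_m=q^{3/2-\kappa n}$.

**Nodes.** Below, $t$ ranges over words of level $\ell$, $a$ over moves of block $\ell$, and $z,z'$ over $\mathbb F_q$. The symbol $B$ ranges over the tuples of checks $(a[z_1],\dots,a[z_n])$ that arise from moves $a$ of block $m$. We write $k(B)$ for the fraction of checks in $B$ that pass.

| Node | Block and type | $x$ | Options |
|---|---|---|---|
| $\mathrm{Read}(\tau)$, $\tau$ a check | reader, $\tau$ | $0$ | none |
| $\mathrm{Walk}(t,z)$ | $\ell$, $(t[z],t[z])$ | $x_\ell\mathbf 1_t-\eta$ | none |
| $\mathrm{Step}(t,a,z,z')$, $\ell<m$ | $\ell+1$, $(a[z],a[z'])$ | $x_{\ell+1}\mathbf 1_{ta}-\eta$ | $\mathrm{keep}(t)$, $\mathrm{cash}(k(a))$ |
| $\mathrm{Last}(t,B)$, $\ell=m$ | gate | | $\mathrm{keep}(t)$, $\mathrm{cash}(k(B))$ |
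| $\mathrm{Hold}(t)$ | gate | | $\mathrm{keep}(t)$ |
| $\mathrm{Start}(e)$, $e$ an equation | gate | | $(Y/g)W(e)$ |
| $\mathrm{Fix}(t,a,i)$, $0\le i<\eta q$ | gate | | $\rho_\ell\,(k(a)-i/q+W(t)-1)$ |

The options use the functions

$$W(t)=\frac{\mathbb E_z\mathsf V(\mathrm{Walk}(t,z))-\eta}{D_\ell-\eta},\qquad \mathrm{keep}(t)=\frac{x_\ell}gW(t),\qquad \mathrm{cash}(k)=\frac{k-\kappa}{g(1-\kappa)} .$$

All expectations over field points are uniform. The definition is not circular, because Walk nodes have no options.

At the last level there is no room to store both $t$ and $a$ at full amplitude. The Last gates store only a fingerprint of $a$, and the Fix gates cancel the resulting error exactly. The Fix gates are numerous, but their amplitude is so small that a Lipschitz function has room for them.

**Proposition 7.** *For all large $q$, this network is $\frac{g+\gamma}2$-consistent, and all $x,y,o_i$ are bounded in absolute value by $C_0=3/(1-\gamma^2)$. The options of the level-$m$ Fix gates are bounded in absolute value by $3\rho_m$.*

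## 6 Discussion

Both bounds come from the same comparison. A budget of $\epsilon^{-(d_1+2)}$ samples pays for lookahead of depth about $d_1/d_2$. This lookahead shrinks the error in the ranking of actions by the factor $\gamma^{d_1/d_2}$. Reusing the ranking along a trajectory multiplies that error by about $H$. The transition occurs where the two factors balance.

Several questions remain open:

- The results leave a window of width $O(H)$ around the critical ratio.
- Under the condition of Theorem 2, the worst-case exponent is determined only to within $2d_2/(\kappa^*d_1+2)$, the distance to the generic exponent $d_1+d_2+2$.
- The hard instances have rank $2\lceil d_1/d_2\rceil+9$. Smaller ranks may be easier, and we prove no lower bound for $d_2>d_1$.
- The constant in Theorem 1 is at least exponential in $r$, $d_1$ and $h$. The theorem identifies a rate and does not by itself give a practical method.

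## 7 Conclusion

Whether low rank of $Q^*$ removes the action dimension depends jointly on the horizon and on the two dimensions. For $d_2\le d_1$, it does so when $d_1/d_2$ exceeds $H\ln H$ and can fail to do so below that value, up to a window of width $O(H)$. Below the transition, a guarantee at the low-rank rate for all ranks must use more than the assumptions of [1].

# Appendices

## A Proof of Theorem 1

### A.1 Helper Lemma: Accuracy of the Backups

**Lemma 8.** *With probability at least $1-\delta$, in every round that starts with (2), every computed backup satisfies*

$$Q^*(s,a)-\gamma^j\Delta-3j\beta\ \le\ B_j(s,a)\ \le\ Q^*(s,a)+2j\beta .$$

*Proof.* Condition on $V$. Define $U_0=V$ and

$$U_j(s)=\max\Big\{V(s),\ \max_{a\in\mathcal A'}(R+\gamma PU_{j-1})(s,a)\Big\}.$$

Restricting to $\mathcal A'$ loses at most $\beta$ in $\max_aQ^*(s,a)$. By induction, $V\le U_j\le V^*$ and $V^*-U_j\le\gamma^j\Delta+j\beta$.

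We have $|V|\le3V_{\max}$ and $0\le U_j-V\le\Delta=\beta/\iota$. Apply Hoeffding's inequality to $V$ on each batch of $N_1$ draws, and to $U_j-V$ on each batch of $N_2$ draws made by $B_{j+1}$. Conditionally on the queried pair, each average is within $\beta$ of its mean except with probability $2e^{-cN_2}$, where $c>0$ is a constant. The total number of batches over all rounds is polynomial in $1/\epsilon$ and $N_2$. For large $C$, a union bound shows that all averages are accurate with probability at least $1-\delta$.

On this event, let $e_j$ be the largest deviation of a computed $B_j$ from $R+\gamma PU_{j-1}$. Maxima and positive parts are 1-Lipschitz, so $e_1\le\beta$ and $e_{j+1}\le2\beta+e_j$. Thus $e_j\le2j\beta$, and the bounds on $U_{j-1}$ finish the proof. ∎

### A.2 Proof of the Theorem

Work on the event of Lemma 8. The invariant (2) holds initially. Suppose that it holds at the start of a round.

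**Factors.** Since $3\iota\le1-\gamma$, every computed $B_1$ is within $\Delta$ of $Q^*$. Hence $\|\hat\psi(a)-\psi(a)\|_\infty\le\Delta$, and $\phi(s)$ is feasible in Step 3. For $a\in\mathcal A^\sharp$, the triangle inequality gives $|\langle\hat\phi(s)-\phi(s),\psi(a)\rangle|\le2(\Lambda+1)\Delta$. By (1),

$$\|\hat\phi(s)-\phi(s)\|_1\le C_1\Delta .$$

It follows that the nearest-neighbor extension of $\langle\hat\phi,\hat\psi\rangle$ has error at most $\Lambda\Delta+C_1V_{\max}\Delta+2\beta\le C_2\Delta$. So the output is correct, provided that (2) is maintained.

**Contraction.** Fix $s\in\mathcal S'$ and let $v^*=\phi(s)-\phi(s^\circ)$. The choice of $\mathcal S^\circ$ gives $\|v^*\|_1\le\iota$. The ball in Step 4 contains $v^*$, so some net point $v$ has $\|v-v^*\|_1\le\beta/(3V_{\max})$. Since $\|\hat\psi(a)\|_\infty\le3V_{\max}$,

$$|\langle v,\hat\psi(a)\rangle-\langle v^*,\psi(a)\rangle|\le\beta+\iota\Delta=2\beta .$$

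Now $Q^*(s,a)=Q^*(s^\circ,a)+\langle v^*,\psi(a)\rangle$. The score maximized by $a_v$ therefore differs from $Q^*(s,a)$ by an amount in

$$[-\gamma^h\Delta-(3h+2)\beta,\ (2h+2)\beta].$$

Comparing $a_v$ with the best action in $\mathcal A'$ gives $Q^*(s,a_v)\ge V^*(s)-\gamma^h\Delta-(5h+5)\beta$. By Lemma 8 with $j=1$,

$$V^*(s)-(\gamma+\gamma^h)\Delta-(5h+8)\beta\le\bar V(s)\le V^*(s)+2\beta .$$

The function $V^*$ is $L$-Lipschitz, so interpolation adds at most $\beta$ on each side. After $3\beta$ is subtracted, the new $V$ satisfies (2) with width

$$(\gamma+\gamma^h)\Delta+(5h+12)\beta=\tfrac12(1+\gamma+\gamma^h)\Delta .$$

**Sample Complexity.** In one round, the deep backups use $O(|\mathcal S^\circ||\mathcal A'|^hN_2^{h-1}N_1)$ samples. All other backups use $O((|\mathcal S'|+|\mathcal A'|)N_1)$. The total is $O(\Delta^{-(\max\{d_1,hd_2\}+2)}N_2^h)$. The values of $\Delta$ decrease geometrically and stay above a constant multiple of $\epsilon$. Summing over rounds proves the theorem. ∎

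## B Proof of Proposition 6

**Layout.** Put $r=2J+5$, and divide $[0,1]$ into $J+2+r$ equal intervals. For each interval, take the continuous trapezoid function that vanishes outside it and equals $1$ on its middle third, which we call its plateau. Name these functions

$$\chi_1,\dots,\chi_J,\quad\zeta_1,\zeta_2,\quad\alpha_1,\dots,\alpha_r,$$

and put $\chi=\sum_j\chi_j$. We view functions and subsets of $[0,1]$ as functions and subsets of $\mathcal S$ and $\mathcal A$ through the first coordinate.

Give each type of block $j$ a slab of width $c/T$ in the plateau of $\chi_j$, with gaps of at least $c/T$ between slabs. Here $c>0$ depends only on $J$. Let $\pi:[0,1]\to[0,1]$ be a 2-Lipschitz function that is constant on each slab and equal there to the slab's midpoint.

Assign disjoint Euclidean balls as follows:

- Each move gets a ball of radius $u$ in $\mathcal A$, inside the slab of its type.
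- Each attached node gets a ball of radius $u$ in $\mathcal S$, inside the slab of its type.
- Each coarse gate gets a ball of radius $u$ in $\mathcal S$, inside the plateau of $\zeta_1$.
- Each fine gate gets a ball of radius $\rho u$ in $\mathcal S$, inside the plateau of $\zeta_2$.

By (3), there is eventually enough room. Identify each node with the center of its ball. Let $\beta_s$ and $\beta_a$ be the radial tent functions of height $1$ on these balls.

**The $Q$-function.** Define

$$X_j=u\sum_{s\text{ in block }j}x(s)\beta_s,\qquad Y_j=u\sum_{a\text{ in block }j}y(a)\beta_a,\qquad O_i=u\sum_so_i(s)\beta_s .$$

These functions are $C_0$-Lipschitz. Expand

$$\sum_{j=1}^J\big[X_j(s)\chi_j(a)+\chi_j(s)Y_j(a)\big]+\sum_{i=1}^2O_i(s)\zeta_i(a)-\chi(s)\chi(a)\big(\pi(s)-\pi(a)\big)^2$$

as $\sum_{i=1}^r\phi_i(s)\psi_i(a)$. The state factors are of two kinds. For $X_j,O_1,O_2$, set $\varsigma_i=1$. For the nonnegative functions $\chi_j,\chi,\chi\pi,\chi\pi^2$, which do not depend on $\theta$, set $\varsigma_i=-1$. Put

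$$Q_\theta(s,a)=\sum_{i=1}^r(\phi_i+\alpha_i)(s)\,(\psi_i+\varsigma_i\alpha_i)(a).$$

Take the $i$th anchor state and anchor action in the plateau of $\alpha_i$. The anchor matrix is then $\mathrm{diag}(\varsigma_i)$, so $Q_\theta$ has rank $r$ and we may take $\sigma=1$. Its Lipschitz constant is bounded in terms of $J$ and $C_0$, and $|Q_\theta|\le2$ for small $u$.

**Values at Nodes.** We claim that $\max_aQ_\theta(s,a)=u\mathsf V(s)$ at every node $s$. Note that $x(s)\le\mathsf V(s)$, because $y\ge0$. Consider the possible actions.

- An action with first coordinate $0$ gives $0$.
- An action in the interval of $\zeta_i$ gives $u\zeta_i(a)o_i(s)$, which equals $uo_i(s)$ on the plateau.
- An action in the ball of a move $a_0$ in the type of $s$ gives $u(x(s)+\beta_{a_0}(a)y(a_0))$. This is largest at the center.
- An action in the ball of another type of the same block gives at most $2C_0u-(c/T)^2$, which is negative by (3).
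- Any other action, including one in an anchor interval, gives at most $u\max\{0,x(s),o_1(s),o_2(s)\}$, with $x(s)$ omitted for gates.

This proves the claim. Two further states have values that do not depend on $\theta$. A state $s_\bot$ with first coordinate $0$ has value $0$. The anchor state $s_\top$ belonging to the factor $O_1$ has value $1$.

**Rewards and Transitions.** Fix any $(s,a)\in\mathcal S\times\mathcal A$. Up to a term that does not depend on $\theta$, the quantity $Q_\theta(s,a)/u$ has one of the forms $\lambda o_i(s_0)$ or $\lambda x(s_0)+\mu y(a_0)$. Here $\lambda,\mu\in[0,1]$, and $s_0,a_0$ lie in the same block whenever $\lambda\mu>0$. In the second case write

$$\lambda x+\mu y=\lambda\mu(x+y)+\lambda(1-\mu)x+(1-\lambda)\mu y .$$

The coefficients sum to at most $1$. Consistency therefore gives

$$Q_\theta(s,a)=c(s,a)+\sum_{\text{nodes }s'}p_{s'}(s,a)\,u\mathsf V(s')+u\,\omega_\theta(s,a).$$

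Here $c$ and $p\ge0$ are measurable and do not depend on $\theta$, and $\sum_{s'}p_{s'}\le\gamma'$. The term $\omega_\theta(s,a)\in[0,1]$ is nonzero for at most one $\theta$. For small $u$, we have $|c|\le3$.

Put $w=(1-\gamma'/\gamma)/3$ and $R=c-\gamma w$. From $(s,a)$, move

- to the node $s'$ with probability $p_{s'}(s,a)/\gamma$;
- to $s_\top$ with probability $w+u\omega_\theta(s,a)/\gamma$;
- to $s_\bot$ with the remaining probability, which is at least $w$ for small $u$.

Then $Q_\theta$ solves the Bellman optimality equation, so it is the optimal $Q$-function. All these MDPs lie in one low-rank class with $R_{\max}=4$, and their reward function does not depend on $\theta$.

**Testing.** Take an algorithm with budget $N$ and accuracy $u/3$. Let $\mathbb P_\theta$ be the law of its transcript and output under the secret $\theta$. Let $\mathbb P_0$ be the law when $\omega_\theta$ is replaced by zero.

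For one query, the Kullback–Leibler divergence is zero for all but at most one $\theta$. For that $\theta$, the $\chi^2$ bound shows that it is at most $2u^2/(\gamma^2w)$. The chain rule gives

$$\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{2Nu^2}{\gamma^2w}.$$

The anchor rows contain the functions $Y_j$, so part 3 of Definition 5 gives $\|Q_\theta-Q_{\theta'}\|_\infty\ge u$ for $\theta\ne\theta'$. The events $E_\theta=\{\|\hat Q-Q_\theta\|_\infty\le u/3\}$ are thus disjoint. By Pinsker's and Jensen's inequalities,

$$\frac23\le\frac1{|\Theta|}\sum_\theta\mathbb P_\theta(E_\theta)\le\frac1{|\Theta|}+\sqrt{\frac{Nu^2}{\gamma^2w|\Theta|}} .$$

Hence $N=\Omega(|\Theta|/u^2)$. ∎

## C Proof of Proposition 7

**Amplitudes.** We have $\eta=O(1/q)$ and $F(\eta)\le\mathbb P(\mathrm{Bin}(n,\eta)\ge\kappa n)\le2^n\eta^{\kappa n}$. By (6), for every $\ell\le m$,

$$\sum_i\lambda_{\ell,i}=O(\rho_\ell\,q^{-1/2}),\qquad \tilde\Phi_\ell(1)=o(1). \tag{8}$$

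Induction in (7) gives $D_\ell\to g^{-\ell}D$ and $x_\ell\to g^{-\ell}D-1>0$. By (4), for large $q$,

$$x_\ell\le g^2(D_\ell-\eta),\qquad Y\le g^2(D_0-\eta),\qquad x_m\ge1,\qquad \eta<\kappa . \tag{9}$$

For $\ell<m$, we also have $gD_{\ell+1}\ge\max\{x_\ell,1\}$.

**Values of Types.** A type of block $\ell$ contains a true move if and only if it is active. A true move clearly makes both checks pass. Conversely, given two passing checks, complete each to the true equation with the same coefficient vector, and guess $G_\ell$ correctly.

False moves have $y\le\eta$, by (5) and the bound $F(k)\le k$, which follows from convexity. Now take a node of block $\ell$ with $x=x_\ell\mathbf 1_t-\eta$. By construction, its type is active whenever $t$ is true. Maximizing over the moves of this type gives

$$\Big(x+\max_ay(a)\Big)_+=\begin{cases}D_\ell,&t\text{ true},\\(1-\eta)\mathbf 1\{\text{type active}\},&t\text{ false}.\end{cases} \tag{10}$$

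Similarly, $\mathsf V(\mathrm{Read}(\tau))=Y\mathbf 1\{\tau\text{ passes}\}$.

**Options.** By (5) and (10), $W(t)=1$ if $t$ is true, and $W(t)\in[-1,0]$ otherwise. It has weight at most $1/(D_\ell-\eta)$. Averaging Read nodes shows that $k(a)$ and $k(B)$ have weight at most $1/Y$.

By (9) and the definition of $Y$, the keep, cash and Start options all have weight at most $g$. The Fix options have weight $O(\rho_\ell)=o(1)$ and absolute value at most $3\rho_\ell$. The bound $C_0$ on all payoffs and options follows from (4).

A Fix option is nonpositive when $t$ is false. Hence $\mathsf V(\mathrm{Fix}(t,a,i))=\rho_\ell\mathbf 1_t\,(k(a)-i/q)_+$. By (6) and (8),

$$\mathbf 1_t\,\tilde\Phi_\ell(k(a))\quad\text{has weight }O(q^{-1/2}). \tag{11}$$

**Sums in Blocks $\ell<m$.** Fix $t$ and $a$. For independent uniform $z,z'$, the type of $\mathrm{Step}(t,a,z,z')$ is active with probability $k(a)^2$. Combining (10) at level $\ell+1$ with the two options gives:

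| $t$ | $a$ | $g\,\mathbb E_{z,z'}\mathsf V(\mathrm{Step}(t,a,z,z'))$ |
|---|---|---|
| true | true | $gD_{\ell+1}=x_\ell+1-\tilde\Phi_\ell(1)$ |
| true | false | $x_\ell+(g(1-\eta)-x_\ell)_+\,k(a)^2$ |
| false | true | $1$ |
| false | false | $g(1-\eta)\,k(a)^2$ |

When $a$ is false, $k(a)$ lies on the grid where $\tilde\Phi_\ell=\Phi_\ell$. So in all four cases,

$$x_\ell\mathbf 1_t+y(a)=g\,\mathbb E_{z,z'}\mathsf V(\mathrm{Step}(t,a,z,z'))+\mathbf 1_t\,\tilde\Phi_\ell(k(a)).$$

By (11), the right side has weight at most $g+o(1)$. This proves part 2 of Definition 5 for these blocks, with $\omega=0$.

**Sums in Block $m$.** Let $B=(a[z_1],\dots,a[z_n])$ with independent uniform $z_i$. Then $nk(B)\sim\mathrm{Bin}(n,k(a))$. Since $x_m\ge1$, the keep option dominates when $t$ is true. Therefore

$$g\,\mathbb E_B\mathsf V(\mathrm{Last}(t,B))=x_m\mathbf 1_t+(1-\mathbf 1_t)F(k(a)).$$

Because $F(1)=1$, we have $y(a)=F(k(a))$ for every move of this block. Hence

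$$x_m\mathbf 1_t+y(a)=g\,\mathbb E_B\mathsf V(\mathrm{Last}(t,B))+\mathbf 1_t\,\tilde\Phi_m(k(a))+\omega,\qquad\omega=\big(1-\tilde\Phi_m(1)\big)\mathbf 1_t\mathbf 1_a .$$

Together, $t$ and $a$ guess all $M$ polynomials. So $\omega$ is nonzero for at most one secret, and part 2 holds here as well.

**Remaining Conditions.** The identity $x_\ell\mathbf 1_t=g\mathsf V(\mathrm{Hold}(t))$ shows that every $x(s)$ has weight at most $g$.

For $y(a)$ in blocks $0,\dots,m$, apply the identities above to a word that begins with the equation $(w,f)=(0,1)$. Such a word is false for every secret.

In the reader block, $x=0$ and $y=Y\mathbf 1_e=g\mathsf V(\mathrm{Start}(e))$, which gives parts 1 and 2. Finally, two distinct secrets disagree on some equation $e$, and the corresponding reader payoff differs by $Y\ge1$. This is part 3. ∎

## D Proof of Theorem 2

Fix $\kappa\in(0,\kappa^*)$ and put $\xi=d_2/(\kappa d_1+2)$. Then $0<2\xi<d_2\le d_1$ and $d_2-2\xi=\kappa d_1\xi$. Let $C_3=(2m+8)(d_1+d_2+3)$. For a large integer $K$, set

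$$b=d_2K-C_3,\qquad M=b+\lfloor(d_1-2\xi)K\rfloor-2C_3,\qquad n=\lceil\xi K^2\rceil .$$

Since $d_1\le md_2$, the requirements $0\le M-b\le mb$ and $\kappa n\ge2$ hold for large $K$.

Fix such a $K$ and let $q\to\infty$. We apply Proposition 6 to the network of Section 5.2, with $u=q^{-K^2}$ and $\rho=\rho_m$. The fine gates are the Fix gates of level $m$. By Proposition 7, it remains only to verify (3).

**Counting.** There are $q^{M+K}$ equations and $T=O(q^{2M+4})$ types. Block $\ell$ has $q^{|G_\ell|K+2(M+K)+2}$ moves. The number of words of any one level is therefore at most

$$q^{(M-b)K+(2m+1)(M+K)+2m}.$$

A tuple $B$ is determined by the two free coefficient vectors of its move, its $n$ points and its $n$ values. So there are at most $q^{2M+2n}$ tuples. For $\ell<m$, a pair $(t,a)$ is itself a word. Using $M\le(d_1+d_2)K$, we obtain

$$T\cdot\#\{\text{moves}\}=o\big(q^{bK+C_3K}\big),$$

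$$T\cdot\#\{\text{coarse}\}=o\big(q^{(M-b)K+2n+C_3K}\big),$$

$$\#\{\text{fine}\}=o\big(q^{MK+C_3K}\big).$$

Our parameter choices give

$$bK+C_3K=d_2K^2,\qquad (M-b)K+2n+C_3K\le d_1K^2,$$

$$MK+C_3K\le(d_1+d_2-2\xi)K^2-2C_3K\le d_1\big(K^2+\kappa n-\tfrac32\big).$$

Also $4M+8<K^2$ for large $K$. Thus all four quantities in (3) tend to zero.

**Conclusion.** Since $|\Theta|=q^{MK}=u^{-M/K}$, Proposition 6 gives

$$N_{\mathcal M}(u/3)=\Omega\big(u^{-(M/K+2)}\big).$$

By Bertrand's postulate, consecutive values of $u$ have bounded ratio. By monotonicity of $N_{\mathcal M}$, the bound therefore holds for all small $\epsilon$.

The class has rank $2(m+2)+5=2m+9$ and does not depend on $K$ or $\kappa$. As $K\to\infty$,

$$\frac MK\to d_1+d_2-2\xi=d_1+d_2\,\frac{\kappa d_1}{\kappa d_1+2}.$$

Taking $\kappa$ close to $\kappa^*$ and then $K$ large proves the theorem. ∎

## E Proofs of the Corollaries

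**Corollary 3.** We use $1/H<\ln(1/\gamma)\le1/(H-1)$.

For part 1, take $h=\lfloor d_1/d_2\rfloor\ge H\ln H$. Then $\gamma^h<1/H=1-\gamma$ and $hd_2\le d_1$, so Theorem 1 applies.

For part 2, we have $m+4\le(H-1)(\ln H-1)$, so $\gamma^{m+4}\ge e/H$. Since $1-\gamma^2\le2/H$, this gives $\kappa^*\ge1-2/e>1/4$. Theorem 2 then applies with $\alpha=d_1+2+d_1d_2/(d_1+8)$. ∎

**Corollary 4.** Take $\mathcal S'=\mathcal S$, $\mathcal A'=\mathcal A$ and $\mathcal S^\circ=\mathcal S^\sharp$, and include $|\mathcal S||\mathcal A|$ inside the logarithm defining $N_2$. In Step 4, center the net at $\hat\phi(s)$ and use the score $\langle v,B_h(\mathcal S^\sharp,a)\rangle$.

For small $\iota$, Lemma 8 gives $|B_h|\le3V_{\max}$. At the net point nearest to $\phi(s)$, the score is then within $\beta+\Lambda(\gamma^h\Delta+3h\beta)$ of $Q^*(s,a)$. Its maximizer is suboptimal by at most twice this amount.

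As in Appendix A.2, the new width in (2) is $(\gamma+2\Lambda\gamma^h+O(\iota))\Delta$. Choose $\iota$ so that this factor is below $1$, and use it to update $\Delta$. Each round costs $\tilde O((|\mathcal S|+|\mathcal A|^h)/\Delta^2)$ samples, and summing over rounds gives the claim. ∎
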